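# The Exact Sample Complexity of Learning Text Data

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Snoeck [2025] bounded the amount of text needed to learn a class of next-token predictors of pseudo dimension $d$. The text comes from a binary source with context length $m$ that is $\xi$-close to stationarity after $T$ steps. We find the best possible bound in these parameters. For $m\ge40$, $T\ge12m$, small $\epsilon,\delta$ and every $\xi\in[0,1/4]$, the worst-case sample complexity of both uniform convergence and proper agnostic learning is, up to universal constants,

$$\frac{\min\{Td,K\}+\min\{T,K\}\ln(1/\delta)}{\epsilon^2},\qquad\text{where}\quad K=2^m\left(1+\frac{T}{m\ln(1/\xi)}\right).$$

The lower bound comes from binary sources that repeat a random message for a long time, yet can reach stationarity exactly.

## 2 Introduction

A common way to learn from dependent data is to keep one example per mixing time and treat the survivors as independent [Yu, 1994]. Snoeck [2025] applied this idea to next-token prediction. With $T$ the $\frac{\epsilon\delta}{6}$-mixing time, Theorem 4 of that paper gives uniform convergence from

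$$O\left(\frac{mT}{\epsilon^2}\left(d\ln\frac1\epsilon+\ln\frac1\delta\right)\right)\tag{1}$$

tokens. We ask how far (1) can be lowered.

For general Markov chains, a factor of the mixing time is known to be necessary. Nagaraj et al. [2020] proved this for least squares, where discarding data is essentially optimal, and Shihab et al. [2026] give a lower bound for classification in fixed dimension. These results are free to choose the state space and its transitions. A text source is not: its state is a window of $m$ bits, and each step shifts in one new bit.

For text sources, Yüksel and Flammarion [2025] and Kavian et al. [2026] prove generalization upper bounds. The latter already remove an explicit context-length factor by using the mixing time of the window chain. Skórski [2026] exploits the shift structure to obtain matching bounds for a different task, estimating every transition probability of a source with bounded bias. To our knowledge, the joint dependence of agnostic learning on $m$, $T$, $d$ and $\xi$ has not been determined.

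We show that the expected rate $Td/\epsilon^2$ holds up to the threshold $Td\asymp K$, and that the cost stops growing with $d$ there. For $\xi=1/4$ the threshold is $d\asymp2^m/m$, although $d$ can be as large as $2^m$. The quantity $2^m/m$ is the order of the largest number of disjoint cycles in the de Bruijn graph [Mykkeltveit, 1972]. Informally, a source needs one cycle for each thing it remembers, and it needs more cycles for a clock if it must also forget on time. Our construction uses this capacity up to a constant factor.

## 3 Preliminaries

We use the model of Snoeck [2025] with vocabulary $\{0,1\}$. A source $f$ is given by $F:\{0,1\}^m\to[0,1]$, the probability that the next token is $1$ given the last $m$ tokens. The initial context has an arbitrary distribution. The windows $W_t=v_{t:t+m}$ form a Markov chain on $\{0,1\}^{m+1}$ with transition matrix $P$. The source has *$\xi$-mixing time at most $T$* if, for a stationary distribution $\pi$,

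$$\max_x d_{TV}(P^T(x,\cdot),\pi)\le\xi.$$

We always take $\xi\le1/4$, so $\pi$ is unique. This also forces $T\ge m+1$, since otherwise $W_T$ contains a token of $W_0$.

A predictor $g$ with context length $n\le m$ is given by $G:\{0,1\}^n\to[0,1]$, applied to the last $n$ tokens. Its error is $er(f,g)=\mathbb E_\pi(F-G)^2$. Its loss on a context $x$ followed by a token $v$ is

$$\ell_g(x,v)=G(x)^2-2vG(x)\in[-1,1].$$

The *dimension* of a class $\mathcal G$ is the pseudo dimension of $\{\ell_g:g\in\mathcal G\}$.

Write $\pi\ell_g=\mathbb E_\pi\ell_g=er(f,g)-\mathbb E_\pi F^2$. The empirical loss estimates $\pi\ell_g$, so we read Snoeck's Theorem 4 with the constant $\mathbb E_\pi F^2$ subtracted from the error. A sample $v_{1:M}$ contains $N=M-m$ windows, and we put

$$\Phi_N=\sup_{g\in\mathcal G}\Big|\sum_{t=1}^N\big(\ell_g(W_t)-\pi\ell_g\big)\Big|.$$

**Definition 1.** *Fix $m,n,T,\xi,d,\epsilon,\delta$. Consider all classes $\mathcal G$ with context length $n$ and dimension at most $d$, all sources with context length $m$ and $\xi$-mixing time at most $T$, and all initial distributions.*

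- *$M_{\rm unif}$ is the least sample length from which on $\mathbb P[\Phi_N\le\epsilon N]\ge1-\delta$ always holds.*
- *$M_{\rm learn}$ is the least sample length at which every such $\mathcal G$ has an algorithm whose output $\hat g\in\mathcal G$ always satisfies $\mathbb P[er(f,\hat g)\le\inf_{g\in\mathcal G}er(f,g)+\epsilon]\ge1-\delta$.*

Approximate empirical risk minimization gives $M_{\rm learn}(3\epsilon)\le M_{\rm unif}(\epsilon)$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. We set

$$K=2^m\left(1+\frac{T}{m\ln(1/\xi)}\right),$$

with $K=2^m$ when $\xi=0$.

## 4 Main Result

The bound (1) does not involve $n$, so its best possible replacement is decided by the case $n=m$.

**Theorem 2.** *Let $n=m\ge40$, $T\ge12m$, $d\ge1$, $0\le\xi\le1/4$, $0<\epsilon\le2^{-14}$ and $0<\delta\le1/16$. Then*

$$M_{\rm unif}\asymp M_{\rm learn}\asymp\frac{\min\{Td,K\}+\min\{T,K\}\ln(1/\delta)}{\epsilon^2}.$$

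*The lower bound holds even if the source starts from stationarity.*

At the usual mixing threshold we also determine the effect of a shorter predictor context.

**Theorem 3.** *Let $40\le n\le m$, $T\ge13m$ and $\xi=1/4$, with $d,\epsilon,\delta$ as in Theorem 2. Then*

$$M_{\rm unif}\asymp M_{\rm learn}\asymp\frac T{\epsilon^2}\left(\min\Big\{d,\frac{2^n}n\Big\}+\ln\frac1\delta\right).$$

To compare with (1), take $\xi=\epsilon\delta/6$ in Theorem 2.

- If $Td\le K$, the factors $m$ and $\ln(1/\epsilon)$ can be removed from (1), and nothing more can. If $Td\le2^m$, even assuming exact mixing ($\xi=0$) gives no further gain.
- If $d=2^m$, $\delta=1/16$ and $T\ge m\ln(1/\epsilon)$, the answer is of order $T2^m/(m\epsilon^2\ln(1/\epsilon))$. This is smaller than (1) by a factor of order $m^2\ln^2(1/\epsilon)$.

The lower bounds rest on the following construction. In it, $2k$ is the number of possible messages, $s$ is the number of clock states and $\alpha$ is the speed of the clock.

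**Lemma 4.** *Let $m\ge40$, $s\ge2$ and $k\ge1$ be integers with $sk\le2^{m-21}/m$. Let $\alpha\in(0,1]$ and $p=\alpha/(2s(m-6))$. For every fully supported distribution $\theta$ on a set of $2k$ messages, there are a source $f_\theta$ with context length $m$ and a stationary text $Y^\theta$ generated by it, with the following properties.*

*(a) For every integer $J\ge1$ and every context $v_{-m+1:0}$, the law of $(v_t)_{t\ge(J+4)m}$ is within total variation $2\,\mathbb P[\mathrm{Bin}(J,\alpha)<s]$ of the corresponding law for $Y^\theta$.*

*(b) There are disjoint sets of contexts $A_y$, one for each message $y$, and a number $\mu\ge1/128$, none depending on $\theta$, such that $A_y$ has stationary probability $\mu\theta(y)$. On these sets $F_\theta$ is $\{0,1\}$-valued and does not depend on $\theta$.*

*(c) $\mathrm{KL}(Y^\theta_{1:M}\,\|\,Y^{\theta'}_{1:M})\le(1+pM)\,\mathrm{KL}(\theta\|\theta')$.*

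For $\alpha=1$ and $J=s$, part (a) gives exact mixing. The difficulty is that the source must forget its position within a repetition, as well as the message itself. We achieve this by starting from independent bits and overwriting parts of them without changing any lengths. We use synchronization markers in the manner of Gilbert [1960], and the expiring clock resembles the winning streak chain [Levin and Peres, 2017].

*Proof of Lemma 4.* **Lines.** Put $L=m-6$ and $r=\lceil\log_2m\rceil+1$. Call a word *admissible* if it does not contain $1^r$. By a union bound, at least half of the words of any length at most $m$ are admissible.

Put $L_1=\lceil\log_2s\rceil+1$ and $L_2=L-r-9-L_1$. Since $2^r<4m$ and $2^{L_1}<4s$, we have $2^{L_2}\ge2^{m-19}/(ms)\ge4k$. We can therefore identify the messages with $2k$ admissible words of length $L_2$. Let the *clock words* $\gamma_1,\dots,\gamma_s$ be the first $s$ admissible words of length $L_1$ in lexicographic order.

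A *line* is a word of length $L$ of the form

$$1^r0\ \ \gamma_i\ 0\ \ y\ 0\ \ \tau\ \ 0110,$$

where $y$ is a message and $\tau\in\{00,01,10\}$ encodes one of the instructions *hold*, *tick* and *stop*. The only occurrence of $1^r$ in a line is at its start.

**The text.** Let $(B_t)_{t\in\mathbb Z}$ be independent Bernoulli$(p)$ bits. Cut the sequence after every occurrence of $10$. The pieces, called *sentences*, have the form $0^a1^b0$ with $a\ge0$ and $b\ge1$, and the sequence starts afresh after each cut. We make two changes.

*Step 1.* In each sentence with $b\in\{2,r\}$, change the first $1$ to $0$. From now on $a$ and $b$ refer to the changed sentence, so $b\notin\{2,r\}$. Before the change, $\mathbb P[a=j,b=c]=(1-p)^{j+1}p^c$. After it, there is a function $\varphi$ such that

$$\mathbb P[a=j,\ b=c]=(1-p)^j\varphi(c)\quad\text{for all }j\ge1.\tag{2}$$

The probabilities with $c>r$ are unchanged, and $\mathbb P[a\ge j]\ge(1-p)^j$.

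*Step 2.* In each sentence, divide $0^a$ from the left into $\lfloor a/L\rfloor$ slots of length $L$ and a remainder. Draw one message from $\theta$, and overwrite the slots in order with lines carrying that message. The first line has clock word $\gamma_1$. Each line tosses a coin with heads probability $\alpha$.

- On tails, its instruction is *hold*, and the next line has the same clock word.
- On heads with clock word $\gamma_i$, $i<s$, its instruction is *tick*, and the next line has $\gamma_{i+1}$.
- On heads with clock word $\gamma_s$, its instruction is *stop*, and all later slots stay zero.

To fix the randomness, attach an independent message and coin to every $t\in\mathbb Z$. A sentence uses the message at its first position, and a line uses the coin at its first position. The resulting process $Y=Y^\theta$ is stationary.

**The text has context length $m$.** Each sentence now consists of zero or more lines followed by an *ending* $0^j1^b0$. Call lines and endings *items*. Every item ends in $10$.

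The *mode* of an item is *new* if the previous item is an ending. Otherwise it is the instruction of the previous line. Because $b\ne2$, the text before an item ends in $0110$ exactly when the previous item is a line. So the six tokens before an item determine its mode.

Condition on the past and its division into items. In mode *new*, a fresh sentence begins. After $i\ge1$ lines of a sentence, all that is known about $(a,b)$ is that $a\ge iL$. By (2), the conditional law of $(a-iL,b)$ does not depend on $i$. Hence the law of an item up to its first $10$ depends only on its mode.

Let $z$ be the part of the current item already written, possibly empty. We show in three cases that the last $m$ tokens determine the law of the next token.

*Case 1: the item is a line and $r+1\le|z|\le L-1$.* Because $b\ne r$, this happens exactly when the last $L$ tokens contain $01^r0$, and that occurrence locates $z$. The context shows $z$ and the mode. If the previous item is a line, the context also shows its positions $|z|-5,\dots,L$.

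If $|z|\ge L-6$, the next token belongs to $\tau0110$ and its law is determined by $z$. Suppose $|z|\le L-7$. In mode *new*, the law is determined by $z$ and $\theta$. In mode *hold*, the next token copies the one $L$ places earlier. In mode *tick*, it does the same outside the clock field.

It remains to advance the clock. Consecutive admissible words have the form $u0w$ and $u10^{|w|}$, where $w$ is the largest admissible word of its length. This $w$ is a prefix of $1^{r-1}01^{r-1}0\cdots$, so it does not contain $00$. Thus, within the clock field, the first changed position has already been written exactly when the two lines differ in one of the last two written positions. The context shows whether this is so. If it is, the next clock token is $0$. If it is not, then $z$ and the visible part of the previous line together give the whole old clock word, and hence its successor.

Outside Case 1, $z$ has the form $0^j1^c$ and is exactly what follows the last $10$ in the text. The context shows whether $|z|\le L$.

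*Case 2: $z=0^j1^c$ and $|z|\le L$.* The context shows $z$ and the mode, and these determine the law of the next token.

*Case 3: $z=0^j1^c$ and $|z|>L$.* The item is an ending. If $c=0$, the mode must be *stop*, and by (2) the next token is $1$ with probability $p$. If $1\le c\le r$, then $j\ge1$, and by (2) that probability is $\sum_{b>c}\varphi(b)/\sum_{b\ge c}\varphi(b)$. If $c>r$, it is $p$.

This defines $F_\theta$ on the set $\mathcal S$ of contexts that have positive probability under $Y$. The set $\mathcal S$ is closed under these transitions, contains $1^m$, and does not depend on $\theta$. Set $F_\theta=1$ outside $\mathcal S$. Then every context leads deterministically into $\mathcal S$ within $m$ steps.

**Part (a).** The result of Step 1 at time $t$ depends only on $B_{t-1:t+r}$. Whether a position lies in a complete slot is decided by looking fewer than $L$ positions ahead. So $Y_{\le0}$ depends only on bits, messages and coins with index at most $L+r<2m-2$.

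Define $\tilde Y$ like $Y$, but apply Step 2 only to sentences that start at time $2m$ or later. Then $\tilde Y_{\ge2m}$ depends only on indices at least $2m-2$, so it is independent of $Y_{\le0}$.

From time $2m$ on, $Y$ and $\tilde Y$ differ only in lines of the last sentence that starts before $2m$. Let $U$ be its starting time, and consider the first $J$ times $t\ge2m$ with $t\equiv U\pmod L$. Given $B$ and $Y_{\le0}$, the coins at these times are independent with heads probability $\alpha$. If at least $s$ of them are heads, the sentence has no line starting after the last of these times. In that event $Y$ and $\tilde Y$ agree from time $2m+(J+1)L\le(J+3)m$ on.

So the law of $Y_{\ge(J+3)m}$ is within $\mathbb P[\mathrm{Bin}(J,\alpha)<s]$ of the law of $\tilde Y_{\ge(J+3)m}$, both unconditionally and given any context in $\mathcal S$ at time $0$. The triangle inequality, with $m$ more steps to enter $\mathcal S$, proves (a).

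**Part (b).** Let $A_y$ consist of the contexts in $\mathcal S$ that fall in Case 1 with mode *hold* or *tick*, with $|z|\le L-7$, and with message $y$. The message can be read from $z$ and the visible part of the previous line, so these sets are disjoint. On them the next token is forced, by a rule that does not involve $\theta$. Messages are independent of the bits and coins, so $A_y$ has probability $\mu\theta(y)$ for some $\mu$ not depending on $\theta$.

To bound $\mu$, put $q=\lfloor s/(2\alpha)\rfloor$. Then $q\ge s/(4\alpha)$ and $q+1\le s/\alpha$. A sentence has $a\ge(q+1)L$ with probability at least $1-p(q+1)L\ge1/2$. By Markov's inequality, $q$ coins show fewer than $s$ heads with probability at least $1/2$. So a sentence has on average at least $q/4$ lines after its first. Each such line contributes $L-7-r\ge L/2$ positions, and sentences start at rate $p(1-p)\ge p/2$. Therefore

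$$\mu\ge\frac p2\cdot\frac{s}{16\alpha}\cdot\frac L2=\frac1{128}.$$

**Part (c).** The bits and coins have the same law under $\theta$ and $\theta'$. Given them, $Y_{1:M}$ is a function of the messages of the sentences meeting $[1,M]$. The expected number of these sentences is at most $1+pM$. The chain rule and data processing give (c). □

We now prove the theorems.

*Proof of Theorem 2.* The upper bounds follow from Proposition 5 in the appendix. For the lower bounds it suffices to treat $M_{\rm learn}$ for all $\epsilon\le2^{-12}$.

**Parameters.** Set

$$J=\lfloor T/m\rfloor-5,\qquad \alpha=\min\Big\{1,\frac{16\ln(1/\xi)}J\Big\},\qquad Q=\lfloor2^{m-21}/m\rfloor,$$

$$s=\min\{\lfloor J\alpha/2\rfloor,Q\},\qquad k=\min\{d,\lfloor Q/s\rfloor\}.$$

Then $J\asymp T/m$ and $J\alpha\ge7$. So $s\ge2$, $k\ge1$ and $sk\le Q$, and Lemma 4 applies.

If $\alpha=1$, then $\mathbb P[\mathrm{Bin}(J,\alpha)<s]=0$. Otherwise the Chernoff bound makes this probability at most $e^{-J\alpha/8}=\xi^2\le\xi/2$. The window $W_0$ ends at time $m$, and $W_T$ begins at time $T\ge m+(J+4)m$. By Lemma 4(a), every $f_\theta$ has $\xi$-mixing time at most $T$.

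Since $Qm/\alpha\asymp K$, we also have

$$\frac1p\asymp\frac{sm}\alpha\asymp\min\{T,K\},\qquad \frac kp\asymp\min\Big\{\frac dp,\frac{Qm}\alpha\Big\}\asymp\min\{Td,K\}.\tag{3}$$

**The class.** Label the messages $(i,\pm1)$ for $i\in[k]$, and let $F$ be the common value of the $F_\theta$ on the sets $A_y$. For $\sigma\in\{\pm1\}^k$ define

$$G_\sigma=F\ \text{ on each }A_{(i,\sigma_i)},\qquad G_\sigma=1-F\ \text{ on each }A_{(i,-\sigma_i)},\qquad G_\sigma=0\ \text{ elsewhere}.$$

This class has $2^k$ members, so its dimension is at most $k\le d$.

Let $\eta=2^{10}\epsilon\le1/4$. For $\omega\in\{\pm1\}^k$, let $f_\omega$ be the source with $\theta_\omega(i,\pm1)=(1\pm\eta\omega_i)/(2k)$, started from stationarity. By Lemma 4(b), $er(f_\omega,g_\sigma)$ equals $\mu\sum_i\theta_\omega(i,-\sigma_i)$ plus a term not depending on $\sigma$. Writing $d_H$ for Hamming distance,

$$er(f_\omega,g_\sigma)-er(f_\omega,g_\omega)=\mu\eta\,\frac{d_H(\sigma,\omega)}k\ge8\epsilon\,\frac{d_H(\sigma,\omega)}k.$$

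So for every $\omega$, a successful learner outputs $\hat\sigma$ with $d_H(\hat\sigma,\omega)\le k/8$ with probability at least $1-\delta$.

**Testing.** Each coordinate in which $\omega$ and $\omega'$ differ contributes $\frac\eta k\ln\frac{1+\eta}{1-\eta}\le3\eta^2/k$ to $\mathrm{KL}(\theta_\omega\|\theta_{\omega'})$. Put $D=3\eta^2(1+pM)$. By Lemma 4(c), the divergence between the two samples is at most $D\,d_H(\omega,\omega')/k$. We apply two standard testing bounds [Tsybakov, 2009, Chapter 2].

Suppose $D\le k/2$. By Pinsker's inequality, neighboring $\omega$ give samples within total variation $1/2$. Assouad's lemma then gives an $\omega$ with $\mathbb E\,d_H(\hat\sigma,\omega)\ge k/4$. But a successful learner has $\mathbb E\,d_H(\hat\sigma,\omega)\le k/8+\delta k<k/4$. Hence $D>k/2$.

Next, the success events for $\omega$ and $-\omega$ are disjoint. The Bretagnolle–Huber inequality gives $2\delta\ge\frac12e^{-D}$, so $D\ge\ln\frac1{4\delta}\ge\frac12\ln\frac1\delta$.

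Finally, $3\eta^2\le3/16\le D/2$, so $3\eta^2pM\ge D/2$. Thus

$$M\gtrsim\frac{k+\ln(1/\delta)}{p\,\epsilon^2},$$

and (3) completes the proof. □

*Proof of Theorem 3.* The upper bounds again follow from Proposition 5. For the lower bounds, run the preceding proof with $n$ in place of $m$ and $T'=T-m\ge12n$ in place of $T$. View the resulting sources as having context length $m$. By Lemma 4(a), given $W_0$, the text from time $m+(J+4)n\le T$ on is within $1/4$ of stationarity. So these sources have $\frac14$-mixing time at most $T$. The claim follows because $T'\asymp T$ and $2^n(1+T'/(n\ln4))\asymp T2^n/n$. □

The lower bounds concern the worst class of a given dimension and, as in Snoeck's definition, learners that output a member of the class. We do not determine the rate for improper learners, or the sharp dependence on $\xi$ when $n<m$.

## 5 Appendix: The Matching Upper Bound

**Proposition 5.** *Let the source have $\xi$-mixing time at most $T$, with $\xi\le1/4$. Let $\mathcal G$ have context length $1\le n\le m$ and dimension at most $d$, where $d\ge1$. Put*

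$$V=\min\{Td,\ K,\ T2^n/n\},\qquad H=\min\{T,\lceil K\rceil\}.$$

*For $N\ge H$, $\delta\le1/2$ and any initial distribution, with probability at least $1-\delta$,*

$$\Phi_N\lesssim\sqrt{VN}+\sqrt{HN\ln(1/\delta)}.$$

We use two classical facts.

- For $N$ independent, identically distributed examples, the expected supremum of the absolute centered loss sums is $O(\sqrt{dN})$. This is Dudley's entropy bound combined with the packing bound of Haussler [1995].
- In a finite irreducible chain, the expected time to hit a target drawn independently from $\pi$ equals $\sum_{\lambda\ne1}(1-\lambda)^{-1}$ from every start. The sum is over eigenvalues with algebraic multiplicity, and the start is hit at time $0$. This is Kemeny's constant [Hunter, 2012].

The regeneration in Step 1 and the martingale argument in Step 5 are standard methods; see Aldous et al. [1997], Bertail and Portier [2019] and Paulin [2015]. The structure of text enters in Steps 2 and 4.

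*Proof of Proposition 5.* Steps 1–4 show that $\mathbb E_\pi\Phi_N\lesssim\sqrt{VN}$. Step 5 handles the confidence level and the initial distribution.

**Step 1: the bound $Td$.** For $\pi(z)>0$ let $e_x(z)=(1-P^T(x,z)/\pi(z))_+$, so that $\sum_z\pi(z)e_x(z)\le1/4$. For $\pi(y)>0$,

$$P^{2T}(x,y)\ge\pi(y)\sum_z\pi(z)(1-e_x(z))(1-e_z(y))\ge\pi(y)\Big(\frac34-\sum_z\pi(z)e_z(y)\Big).$$

The right side does not depend on $x$, and its sum over $y$ is at least $1/2$. So there are a distribution $\nu$ and a transition matrix $R$ with

$$P^{2T}(x,\cdot)=\tfrac12\nu+\tfrac12R(x,\cdot).\tag{4}$$

Consider the $N'$ windows in one residue class of times modulo $2T$. Generate their stationary chain from a two-sided sequence of fair coins, drawing from $\nu$ on heads and moving by $R$ on tails. The *age* of a window is the number of steps since the last head. Let $N_j$ count the windows of age $j$. Then $\mathbb EN_j=2^{-j-1}N'$ and $\pi=\sum_j2^{-j-1}\nu R^j$.

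Given the coins, the windows of age $j$ are independent with law $\nu R^j$. The events that two given windows have age $j$ are either disjoint or independent, so $\operatorname{Var}N_j\le\mathbb EN_j$. Center each age group at its own mean. The residue class then contributes to $\mathbb E_\pi\Phi_N$ at most a constant times

$$\sum_{j\ge0}\Big(\sqrt{d\,\mathbb EN_j}+\mathbb E|N_j-\mathbb EN_j|\Big)\lesssim\sqrt{dN'}.$$

Summing over residue classes with Cauchy–Schwarz gives $\mathbb E_\pi\Phi_N\lesssim\sqrt{TdN}$.

**Step 2: an eigenvalue sum.** Let $\kappa=\sum_{\lambda\ne1}(1-\lambda)^{-1}$, summed over the eigenvalues of $P$. We claim that $\kappa\lesssim K$.

The eigenvalue $1$ is simple. An eigenfunction for any other eigenvalue $\lambda$ has $\pi$-mean zero, so $|\lambda|^T\le2\xi\le\sqrt\xi$. Thus $|\lambda|\le\rho:=\xi^{1/(2T)}$. Write

$$\Pi(\lambda)=\frac{1-|\lambda|^2}{|1-\lambda|^2},\qquad\text{so that}\qquad\operatorname{Re}\frac1{1-\lambda}=\frac{1+\Pi(\lambda)}2.$$

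Since $|1-\rho\lambda|\le|1-\lambda|+(1-\rho)\le2|1-\lambda|$, we have $\Pi(\lambda)\le4\Pi(\rho\lambda)$. Consequently

$$\kappa\le4\operatorname{tr}(I-\rho P)^{-1}=4\sum_x\sum_{t\ge0}\rho^tP^t(x,x).$$

Let $\operatorname{per}(x)$ be the least $t\ge1$ such that $x_i=x_{i+t}$ whenever both are defined. Two occurrences of a word $x$ in any text are at least $\operatorname{per}(x)$ apart. Therefore

$$\sum_{t\ge0}\rho^tP^t(x,x)\le\frac1{1-\rho^{\operatorname{per}(x)}}\le1+\frac{2T}{\operatorname{per}(x)\ln(1/\xi)}.$$

At most $2^j$ words of a given length have period $j$, so

$$\sum_{x\in\{0,1\}^{m+1}}\frac1{\operatorname{per}(x)}\le\sum_{j=1}^{m+1}\frac{2^j}j\lesssim\frac{2^m}m.\tag{5}$$

This proves the claim.

**Step 3: the bound $K$.** Let $C_x$ count the occurrences of $x$ among $W_1,\dots,W_N$. Since $|\ell_g|\le1$, Cauchy–Schwarz gives

$$\mathbb E_\pi\Phi_N\le\sum_x\mathbb E|C_x-N\pi(x)|\le\Big(\sum_{x:\pi(x)>0}\frac{\operatorname{Var}C_x}{\pi(x)}\Big)^{1/2}.\tag{6}$$

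Let $P_0$ be the restriction of $P$ to the support of $\pi$. That support is closed, so the eigenvalues of $P_0$ are among those of $P$. The last sum in (6) equals

$$\sum_{t,t'=1}^N\big(\operatorname{tr}P_0^{|t-t'|}-1\big)=\sum_{\lambda\ne1}\Big(N\frac{1+\lambda}{1-\lambda}-\frac{2\lambda(1-\lambda^N)}{(1-\lambda)^2}\Big),$$

where $\lambda$ ranges over the eigenvalues of $P_0$. Each term has real part at most $(N+4/(1-\rho))\Pi(\lambda)$, and $1/(1-\rho)\le2K$. For $N\ge2K$ the sum is therefore at most $10N\kappa$, and $\mathbb E_\pi\Phi_N\lesssim\sqrt{KN}$. For $N<2K$ the same bound follows from $\Phi_N\le2N$.

**Step 4: the bound $T2^n/n$.** The loss depends only on the last $n+1$ tokens of a window. So (6) also holds with $x$ ranging over words of length $n+1$. Let $I_x$ indicate that a window ends in $x$, and let $\pi(x)=\pi I_x$.

For $T'\le T$, the function $\sum_{j<T'}P^jI_x$ takes values in $[0,2T/\operatorname{per}(x)]$. Applying $P^T$ preserves the $\pi$-mean of a function and shrinks its oscillation (maximum minus minimum) by a factor of at least two. Splitting time into blocks of length $T$ gives, for every $t$,

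$$\Big\|\sum_{j=0}^t\big(P^jI_x-\pi(x)\big)\Big\|_\infty\le\frac{4T}{\operatorname{per}(x)}.$$

Summing covariances yields $\operatorname{Var}C_x\le8N\pi(x)T/\operatorname{per}(x)$. Now (6), together with (5) for $n$ in place of $m$, gives $\mathbb E_\pi\Phi_N\lesssim\sqrt{NT2^n/n}$.

**Step 5: concentration.** For any bounded $u:\mathcal G\to\mathbb R$ and any $N'$, put

$$\psi(x)=\mathbb E\Big[\sup_g\Big|u(g)+\sum_{t=1}^{N'}\big(\ell_g(W_t)-\pi\ell_g\big)\Big|\ \Big|\ W_0=x\Big].$$

We claim that $\psi$ has oscillation $O(H)$. By (4), chains from two starts can be coupled to meet within expected time $4T$. So the oscillation is at most $8T$.

For a second bound, run the chain until it enters the support of $\pi$, and then until it hits an independent target drawn from $\pi$. Call the total time $S$, so that $W_S\sim\pi$. The first stage has mean at most $\sum_{y:\pi(y)=0}\sum_{t\ge0}P^t(y,y)$. This is the sum of $(1-\lambda)^{-1}$ over the eigenvalues of the transient block of $P$. The second stage has mean equal to Kemeny's constant of $P_0$. Hence $\mathbb ES\le\kappa$. Shifting the range of summation by $S$ changes each loss sum by at most $2S$, so $|\psi(x)-\pi\psi|\le2\kappa\lesssim K$. This proves the claim.

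Taking $u=0$ gives $\mathbb E[\Phi_N\mid W_0]\le\mathbb E_\pi\Phi_N+O(H)$. Now reveal the windows $H$ at a time and form the Doob martingale of $\Phi_N$. Changing the newest block changes its own loss sums by at most $2H$. By the claim, changing the state from which the future starts changes the conditional expectation by $O(H)$. The martingale thus has at most $2N/H$ increments, each of size $O(H)$. By Azuma's inequality, with probability at least $1-\delta$,

$$\Phi_N\le\mathbb E_\pi\Phi_N+O\Big(H+\sqrt{HN\ln(1/\delta)}\Big).$$

Since $H\le\sqrt{HN}$, the proposition follows. □
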